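# Analytic Kernels Break the Exponential Convergence of SVM, and Label Noise Restores It

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the exponential kernel, support vector machines (SVM) learn separated classes exponentially fast, under mild conditions on the noise and on the mass of the classes. Is the same true with the Gaussian kernel? We show that, among radial kernels with regular spectral decay, it is true exactly for those that are not analytic. Given an analytic kernel and a lower bound on its bandwidth, we construct a problem on which no fixed regularization recovers the Bayes classifier. Its inputs are uniform on two disjoint segments, and its noise is arbitrarily small. On this problem, the Gaussian SVM converges more slowly than any power of the sample size, even when an oracle tunes its regularization over any polynomial range. Flipping a fraction of the training labels at random restores exponential convergence.

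## 1 INTRODUCTION

A classifier only has to find the sign of a function, which can be much easier than finding its values. Let $(X,Y)\sim\rho$ take values in $\mathbb R^d\times\{-1,1\}$, and set $\eta(x)=\mathbb E[Y\mid X=x]$. The excess misclassification risk of a score $g:\mathbb R^d\to\mathbb R$ is
$$
\mathcal E(g)=\mathbb E\big[|\eta(X)|\,\mathbf 1_{\operatorname{sign}g(X)\neq\operatorname{sign}\eta(X)}\big].
$$
Given an i.i.d. sample $\mathcal D_n=(X_i,Y_i)_{i\le n}$, the SVM chooses a score in a reproducing kernel Hilbert space $\mathcal H$ by solving
$$
g_{\mathcal D_n,\lambda}=\operatorname*{arg\,min}_{g\in\mathcal H}\ \frac1n\sum_{i=1}^nL(g(X_i),Y_i)+\lambda\|g\|^2,\qquad L(z,y)=(1-zy)_+ .
$$
We write $\mathcal R_S(g)=\mathbb E\,L(g(X),Y)$ for the hinge risk, $\mathcal R_S^*$ for its minimum over all measurable functions, and $g_\lambda$ for the minimizer of $\mathcal R_S(g)+\lambda\|g\|^2$.

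### 1.1 Exponential Convergence Rates

The expected excess risk can be exponentially small in $n$ when $\eta$ is regular and bounded away from zero (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007). Such results now cover stochastic gradient methods (Pillaud-Vivien et al., 2018; Nitanda and Suzuki, 2019), multiclass problems (Vigogna et al., 2022) and well-specified neural networks (Tepakbong et al., 2026).

Cabannes and Vigogna (2023) showed that the hinge loss needs no regularity of $\eta$. They assume a weak low-noise condition, a minimal mass condition, and a source condition that ties the distribution to the kernel. For the exponential kernel, at any bandwidth, they deduce the source condition from the separation of the classes.

### 1.2 The Role of the Kernel

Their experiments use the Gaussian kernel, notably with inputs uniform on two segments. Its space consists of analytic functions, and their appendix notes that it requires a further approximation argument. This suggests asking for which kernels the conclusion itself is true.

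Approximation theory does not settle the matter. Gaussian spaces of fixed bandwidth approximate rough functions poorly (Smale and Zhou, 2003) and contain no nonzero constant (Steinwart et al., 2006), but a poor approximation can still have the right sign everywhere. A negative answer must locate actual mistakes of the SVM, for every value of $\lambda$.

### 1.3 Contribution

Under the low-noise, minimal mass and separation conditions, we prove three results.

- Non-analytic kernels give exponential rates at every bandwidth (Theorem 1).
- Every analytic kernel fails, already for uniform inputs on two segments, with $\eta$ Hölder continuous and $|\eta|$ as close to one as desired (Theorem 2). For the Gaussian kernel and any $a>0$, with high probability,
$$
\inf_{\lambda\ge n^{-a}}\mathcal E(g_{\mathcal D_n,\lambda})\ \ge\ n^{-C/\log\log n}.
$$
- On full-dimensional regular classes, flipping labels at random gives exponential rates for all these kernels, at every bandwidth (Theorem 3 and Corollary 2).

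The second result is the main one.

**Outline.** Informally, the failure arises as follows. Where labels are noisy, the hinge loss pulls $g$ toward $\pm1$ from both sides. Where they are clean, it only asks for $yg\ge1$. An analytic function that stays near $1$ on a noisy interval, and drops to $-1$ next to it, behaves like a polynomial of high degree. It is therefore enormous farther away, which costs nothing on clean data. A very short noisy interval placed there forces it to dive back to $1$, so steeply that it overshoots below zero.

To avoid the overshoot, $1-g$ would have to be flat to fourth order. We show that an optimal solution cannot be this flat at two neighboring places, because dividing out two of its zeros gives a descent direction. This adapts the classical proof that orthogonal polynomials have at most one zero in each gap of the support (Szegő, 1939).

## 2 WHICH KERNELS CONVERGE EXPONENTIALLY

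This section states the results. Their proofs are in Appendix A.

### 2.1 Assumptions

The marginal $\rho_{\mathcal X}$ has compact support, and the classes are $\mathcal X_y=\{x\in\operatorname{supp}\rho_{\mathcal X}: y\eta(x)>0\}$. The first three assumptions are those of Cabannes and Vigogna (2023).

**Assumption 1 (Weak low-noise condition).** For some $C,p>0$ and all $t>0$, $\rho_{\mathcal X}(0<|\eta|<t)\le Ct^p$.

**Assumption 2 (Minimal mass).** For some $c,\gamma>0$, $\rho_{\mathcal X}(\mathcal X_y\cap\mathcal B(x,\epsilon))\ge c\epsilon^\gamma$ for all $y$, $x\in\mathcal X_y$ and $\epsilon\le1$.

**Assumption 3 (Cluster assumption).** The sets $\mathcal X_1$ and $\mathcal X_{-1}$ are at positive distance.

**Assumption 4 (Regular radial kernel).** The kernel with bandwidth $\sigma$ is
$$
k_\sigma(x,x')=\int_{\mathbb R^d}e^{i\langle\xi,x-x'\rangle/\sigma}\,w(|\xi|)\,d\xi,\qquad k_\sigma(x,x)=1,
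$$
with $w$ positive and nonincreasing. For some $b,b'>0$ and all large $t$, $\exp(-t^{b})\le w(t)\le t^{-d-b'}$. The ratio $w(t+1)/w(t)$ has a limit $\varrho\in[0,1]$.

The kernel is analytic exactly when $w$ has an exponential moment, that is, when $\varrho<1$.

**Example 1.** The Gaussian kernel has $\varrho=0$, and the kernels $(1+|x-x'|^2)^{-s}$ have $\varrho=1/e$. The exponential and Matérn kernels have $\varrho=1$, and so does the infinitely smooth kernel with $w(t)\propto\exp(-t/\log(e+t))$.

### 2.2 Non-Analytic Kernels

Separated classes can be approximated very accurately with few frequencies.

**Lemma 1 (Band-limited approximation).** Under Assumptions 3 and 4, fix $\sigma$. There is a constant $C$ such that, for every integer $m>d$, some $f_m\in\mathcal H$ satisfies
$$
\mathcal R_S(f_m)-\mathcal R_S^*\le Ce^{-m/2},\qquad \|f_m\|^2\le C/w(Cm).
$$

When $\varrho=1$, this norm is $e^{o(m)}$, which suffices for the calibration argument of Cabannes and Vigogna.

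**Theorem 1 (Exponential rates).** Under Assumptions 1–4, suppose that the kernel is not analytic. For every $\sigma$, every small enough $\lambda>0$ and every $n$,
$$
\mathbb E\,\mathcal E(g_{\mathcal D_n,\lambda})\le2\exp(-\lambda^2n/8). \tag{1}
$$

The space need not contain a minimizer of the hinge risk. For the last kernel of Example 1 with $d=1$, no element of $\mathcal H$ is a nonzero constant on an interval (Dette and Zhigljavsky, 2021, via Carleman's condition).

### 2.3 Analytic Kernels

The counterexample lives on a line, so take $d=1$ until Theorem 2. We use analyticity in the form
$$
w(t+s)\le Ce^{-s/C}w(t),\qquad t>0,\ s\ge0. \tag{2}
$$
Set
$$
M_m^2=\int\xi^{2m}w(|\xi|)\,d\xi,\qquad N_m=\frac{\sigma^m\,m!}{M_m},\qquad D_tg(x)=\frac{g(x)-g(t)}{x-t}.
$$
The number $N_m$ measures the norm needed to imitate a polynomial of degree $m$. All $C^l$ norms are taken on $[-1,1]$.

**Lemma 2 (Analytic spaces resemble spaces of polynomials).** Under (2), there is $C$, depending only on $w$, such that the following hold for $\sigma\ge C$, $m\ge1$ and $g\in\mathcal H$.

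1. $\|g^{(m)}\|_\infty/m!\le\|g\|/N_m$, and $N_m\ge(\sigma/C)^m$.
2. $\|D_tg\|\le C\|g\|/\sigma$ for all $t\in\mathbb R$.
3. For $R\ge1$, some $h\in\mathcal H$ satisfies $|h-1|\le R^{-2}$ on $[-1,1]$ and $\|h\|^2\le CR$.
4. Some function $S$ satisfies $2^{-m}\le S\le1$ on $[-1,1]$, $\|S\|_{C^2}\le C^m$, and $\|x^iS\|\le C^mN_m$ for $0\le i\le m$.

**Example 2 (Two segments with thin noise).** Let $X$ be uniform on the union of
$$
\mathcal X_{-1}=[-2r-\tau,-2r],\qquad \mathcal X_1=[-r,1].
$$
With $e_j=\frac12+\frac1j$ and $\mu_j=\exp(-1.05^j)$, define the noisy set
$$
G=(-r,r)\cup\bigcup_{j\ge j_0}E_j,\qquad E_j=(e_j,e_j+\mu_j).
$$
Let $\eta=-1$ on $\mathcal X_{-1}$, and $\eta(x)=1-2\beta\operatorname{dist}(x,\mathbb R\setminus G)^{1/2}$ on $\mathcal X_1$.

To treat the population and the sample together, call a probability measure $\hat\rho$ *admissible* if it puts the label $1$ only in $\mathcal X_1$, and the label $-1$ only in $\mathcal X_{-1}\cup G$. Its *discrepancy* is
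$$
\Delta=\sup\big\{|(\hat\rho-\rho)(I\times\{y\})| : I\text{ an interval},\ y=\pm1\big\}.
$$

**Proposition 1 (Mistakes along the whole path).** Assume (2) and fix $\beta\in(0,1/10]$. One can choose $r<1/300$, $j_0$, $\tau$ and constants $\sigma_*,c_*>0$ with the following property. Let $\sigma\ge\sigma_*$ and $\lambda>0$, and let $m$ be the least positive integer such that
$$
\sqrt\lambda\,N_m\ge(300r)^m. \tag{3}
$$
If $\hat\rho$ is admissible and $\Delta\le c_*r^{3m}$, then the minimizer $g$ of $\mathbb E_{\hat\rho}L(g(X),Y)+\lambda\|g\|^2$ satisfies $\mathcal E(g)\ge c_*r^{3m}$.

This leads to the main result, which holds in every dimension.

**Theorem 2 (Slow rates).** Under Assumption 4, suppose that the kernel is analytic. Fix $\sigma_0>0$, $\epsilon>0$ and $\eta_0\in(0,1)$. There is a distribution with $X$ uniform on two disjoint segments, and $\eta$ a $\frac12$-Hölder function that equals $-1$ on one and is at least $\eta_0$ on the other, for which the following holds.

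Let $\Gamma(\lambda)=c\lambda^\epsilon$ for a suitable $c>0$. For all $\lambda_0\in(0,1/100]$ and all $n$,
$$
\inf_{\sigma\ge\sigma_0,\ \lambda\ge\lambda_0}\mathcal E(g_\lambda)\ge\Gamma(\lambda_0),
$$
and, with probability at least $1-2\exp(-n\Gamma(\lambda_0)^2/2)$,
$$
\inf_{\sigma\ge\sigma_0,\ \lambda\ge\lambda_0}\mathcal E(g_{\mathcal D_n,\lambda})\ge\Gamma(\lambda_0).
$$
For the Gaussian kernel, one can take $\Gamma(\lambda)=\exp\big(-C\log(1/\lambda)/\log\log(1/\lambda)\big)$.

The infimum is inside the probability, so the bound covers cross-validation and any other data-dependent tuning in this range. Taking $\lambda_0=n^{-a}$ gives the rate announced in the introduction, and a dichotomy.

**Corollary 1.** Under Assumption 4, fix $\sigma$. The following are equivalent.

1. The kernel is not analytic.
2. For every distribution satisfying Assumptions 1–3, some $\lambda>0$ gives an exponential rate.
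3. There are $a,s>0$ such that, for every such distribution, some sequence with $\lambda_n\ge n^{-a}$ for large $n$ gives the rate $O(n^{-s})$.

### 2.4 Restoring Exponential Rates

The counterexample relies on regions without noise, where the score can grow freely. The next condition excludes them.

**Assumption 5 (Minimal noise).** For some $C,p>0$ and all $t>0$, $\rho_{\mathcal X}(|\eta|>1-t)\le Ct^p$.

Call the classes *thick* if $\operatorname{vol}(\mathcal X_y\cap\mathcal B(x,\epsilon))\ge c\epsilon^d$ for some $c>0$ and all $y$, $x\in\mathcal X_y$ and $\epsilon\le1$. This is the regularity that Audibert and Tsybakov (2007) require of the support.

**Theorem 3 (Exponential rates under noise).** Under Assumptions 1–5, if the classes are thick, the conclusion of Theorem 1 also holds for analytic kernels.

This covers the exponential convergence experiment of Cabannes and Vigogna, where $\eta(x)=\operatorname{sign}(x)|x|^p$ on two segments. Moreover, the learner can enforce Assumption 5.

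**Corollary 2 (Flipping labels).** Under Assumptions 1–4 with thick classes, flip each training label independently with probability $\kappa\in(0,1/2)$. For every $\sigma$ and every small enough $\lambda>0$, the resulting SVM satisfies (1), with the excess risk measured under the original distribution.

In Example 2, flipping one label in a million thus turns a rate slower than every power into an exponential one.

### 2.5 Prior Results

Theorem 2 is consistent with Cabannes and Vigogna (2023), whose source condition may select the bandwidth. It shows that this condition fails in our example at every $\sigma\ge\sigma_0$, and that no other proof technique can give their conclusion there. The polynomial upper bounds of Steinwart and Scovel (2007) use bandwidths that tend to zero.

Analytic kernels have known drawbacks for Gaussian processes. They can make Bayesian optimization inconsistent (Yarotsky, 2013), and they produce overconfident variances (Karvonen and Oates, 2026). The comparison with polynomials in Lemma 2 is close to the estimates in those works, which do not concern misclassification.

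Blanchard et al. (2008) suggested flipping labels to enforce a hypothesis of their oracle inequality for the SVM. Theorem 2 and Corollary 2 show that this device can change the true rate.

## 3 LIMITATIONS

**Does a Small Bandwidth Help?** The distribution in Theorem 2 depends on $\sigma_0$. It defeats any finite grid of bandwidths fixed in advance, but the theorem does not apply to bandwidths that may shrink without bound.

**What About Extremely Weak Regularization?** For the Gaussian kernel, the sample bound is informative down to $\lambda_0=n^{-c\log\log n}$. We prove no lower bound for smaller parameters.

**Is the Effect Visible in Practice?** The constants are very poor, the negative class is very short, and we report no experiments. For $d>1$, the counterexample lies on a line. Like Cabannes and Vigogna, we analyze the SVM without an offset.

## 4 CONCLUSIONS

For separated classes under the low-noise and minimal mass conditions, analyticity of the kernel decides whether exponential convergence is guaranteed at a given bandwidth. The obstruction comes from the flat part of the hinge loss, which leaves analytic scores uncontrolled on clean data, and random label flips remove it. It remains open whether the counterexample can have a Lipschitz or smoother $\eta$.

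## A PROOFS

For $\sigma=1$ and $g(x)=\int e^{i\langle\xi,x\rangle}\hat g(\xi)\,d\xi$, we have $\|g\|^2=\int|\hat g|^2/w$. Other bandwidths follow by dilation. In all cases, $\|g\|_\infty\le\|g\|$.

Let $\hat{\mathbb E}$ denote expectation under a probability measure $\hat\rho$, and let $g$ minimize $\hat{\mathbb E}L(g(X),Y)+\lambda\|g\|^2$. Comparison with the zero function gives $\hat{\mathbb E}L\le1$ and $\|g\|\le\lambda^{-1/2}$. By the general representer theorem (Steinwart and Christmann, 2008, Chapter 5), there is a measurable $\alpha(x,y)\in[0,1]$, equal to $1$ where $yg(x)<1$ and to $0$ where $yg(x)>1$, such that
$$
2\lambda\langle g,f\rangle=\hat{\mathbb E}[\alpha(X,Y)Yf(X)]=:\int f\,d\nu,\qquad f\in\mathcal H. \tag{4}
$$
The signed measure $\nu$ has total variation at most one.

### A.1 Proof of Lemma 1

Rescale so that $\sigma=1$. We use the classical cutoffs built by iterated convolution (Hörmander, 1983, Chapter 1). Let $F$ equal $y$ on the $\delta_0/3$-neighborhood of $\mathcal X_y$ and zero elsewhere, where $\delta_0$ is the distance between the classes. Let $\phi$ be the $m$-fold convolution of the uniform density on $[-a,a]^d$, with $a=\delta_0/(4m\sqrt d)$. Then $\phi*F$ takes values in $[-1,1]$ and equals $y$ on $\mathcal X_y$, so its hinge risk is $\mathcal R_S^*$.

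Put $\Lambda=e\sqrt d/a$, a constant multiple of $m$. The characteristic function of $\phi$ is bounded by $(\Lambda/(e|\xi|))^m$. Obtain $f_m$ by deleting the frequencies $|\xi|>\Lambda$ from $\phi*F$. This changes the function by at most $Ce^{-m}\Lambda^d\le Ce^{-m/2}$ uniformly, and $\|f_m\|^2\le C\|F\|_{L^2}^2/w(\Lambda)$. Since the hinge loss is $1$-Lipschitz, the lemma follows. ∎

### A.2 Proof of Theorem 1

It suffices to prove that, for small $\lambda$,
$$
yg_\lambda\ge1/2\quad\text{on }\mathcal X_y,\qquad y=\pm1. \tag{5}
$$
Indeed, take $\alpha$ from (4) with $\hat\rho=\rho$. The population mean minus the sample mean of $\alpha(X,Y)Yk_\sigma(\cdot,X)$ is a subgradient $Z$ of the empirical objective at $g_\lambda$. Strong convexity gives $\|g_{\mathcal D_n,\lambda}-g_\lambda\|\le\|Z\|/(2\lambda)$. As $Z$ averages independent centered vectors of norm at most $2$, Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives $\mathbb P(\|Z\|\ge\lambda)\le2e^{-n\lambda^2/8}$. Outside this event, (5) makes the excess risk zero.

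Next, a set $A\subset\mathcal X_y$ of mass $a$ has, by Assumption 1, at least half of its mass where $|\eta|\ge(a/2C)^{1/p}$. With Assumption 2, this gives
$$
\int_{\mathcal X_y\cap\mathcal B(x,\epsilon)}|\eta|\,d\rho_{\mathcal X}\ge c\,\epsilon^{\gamma(p+1)/p},\qquad x\in\mathcal X_y,\ \epsilon\le1. \tag{6}
$$

Since $\varrho=1$, we have $w(t)=e^{-o(t)}$. Lemma 1 with $m=\lceil2\log(1/\lambda)\rceil$ yields
$$
\mathcal R_S(g_\lambda)-\mathcal R_S^*+\lambda\|g_\lambda\|^2\le\lambda^{1-o(1)}.
$$
The upper bound on $w$ embeds $\mathcal H$ in a Hölder space, so $g_\lambda$ has Hölder constant at most $\lambda^{-o(1)}$. If (5) fails at $x\in\mathcal X_y$, then $yg_\lambda\le3/4$ on a ball around $x$ of radius $\lambda^{o(1)}$. On the part of this ball in $\mathcal X_y$, the conditional excess hinge risk is at least $|\eta|/4$. By (6), $\mathcal R_S(g_\lambda)-\mathcal R_S^*\ge\lambda^{o(1)}$, a contradiction for small $\lambda$. ∎

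### A.3 Proof of Lemma 2

*Item 1.* The derivative bound is the Cauchy–Schwarz inequality. By (2), $M_m^2\le C^m(2m)!$, which gives the bound on $N_m$.

*Item 2.* By translation and dilation, take $t=0$ and $\sigma=1$. The identity $(e^{ix\xi}-1)/x=i\int_0^\xi e^{ixs}ds$ gives $\widehat{D_0g}(s)=i\int_s^\infty\hat g$ for $s>0$. Hence, by (2),
$$
\frac{|\widehat{D_0g}(s)|}{\sqrt{w(s)}}\le C\int_s^\infty e^{-(\xi-s)/(2C)}\frac{|\hat g(\xi)|}{\sqrt{w(\xi)}}\,d\xi .
$$
Young's inequality, and the same argument for $s<0$, prove the claim.

*Item 3.* Take $h(x)=\operatorname{sinc}(x/(\sigma R))$, where $\operatorname{sinc}t=\sin t/t$. The function $h(\sigma\,\cdot)$ has spectrum in $[-1,1]$ and squared $L^2$ norm $\pi R$.

*Item 4.* By (2), $\xi^{2m}w(\xi)$ decays at a fixed exponential rate beyond $\Lambda_0=C_0m$, for $C_0$ large. Therefore
$$
M_m^2\le Cm\sup_{1\le\Lambda\le\Lambda_0}\Lambda^{2m}w(\Lambda).
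$$
Choose $\Lambda$ attaining half of this supremum, and set
$$
S(x)=\operatorname{sinc}\Big(\frac{\Lambda x}{\sigma(m+1)}\Big)^{m+1}.
$$
For $\sigma\ge C_0$ and $|x|\le1$, the argument of sinc lies in $[-1,1]$, which gives the pointwise and $C^2$ bounds. After dilation by $\sigma$, the function $x^iS$ has spectrum in $[-\Lambda,\Lambda]$. Since $\int t^{2i}\operatorname{sinc}^{2m+2}t\,dt\le4$ for $i\le m$,
$$
\|x^iS\|\le\frac{C\sqrt{m+1}}{\sqrt{w(\Lambda)}}\Big(\frac{\sigma(m+1)}{\Lambda}\Big)^m\le C^mN_m. \qquad ∎
$$

### A.4 Proof of Proposition 1

**Conventions.** Put
$$
K=r^{-m},\qquad u=1-g,\qquad \ell(x,y)=L(g(x),y)-L(1,y).
$$
Given $r$, fix $j_0\ge10$ such that $\mu_i\le1/(4i^2)$ for $i\ge j_0$ and
$$
\log^2(1/r)\sum_{i\ge j_0}1.05^{-i}\log(4i^2)\le1. \tag{7}
$$

Constants $C$ depend only on $w$, while $C',c'$ may also depend on $r$ and $\beta$. None depends on $\sigma$, $\lambda$, $\hat\rho$ or $\tau\in(0,r/3]$. We write $A\lesssim B$ for $A\le C'C^mB$. This notation absorbs powers of $m$.

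We take $r$ so small that each of the finitely many constants $C$ below is at most $r^{-1/1000}$. For $m$ at least some $m_0$, a term $\lesssim K^{-s}$ is then negligible against a term $\gtrsim K^{-s'}$ whenever $s-s'\ge1/100$. After $m_0$ we choose $\tau$ and a threshold $\lambda_1$, then $\sigma_*$, and finally $c_*\le1$.

We use three elementary facts. Integration by parts gives
$$
|(\hat{\mathbb E}-\mathbb E)\Phi|\le\Delta\sum_y\big(\sup|\Phi(\cdot,y)|+\operatorname{TV}\Phi(\cdot,y)\big), \tag{8}
$$
where TV denotes total variation. With $J=[-r/2,r/2]$, any score $g$ satisfies
$$
\mathbb E[\ell\mid X=x]\ge0\ \text{ on }\mathcal X_1,\qquad \mathbb E[\ell\mid X=x]\ge c'|u(x)|\ \text{ on }J. \tag{9}
$$
Finally, convexity of the loss gives
$$
\alpha(x,y)\,y\,u(x)\ge\ell(x,y). \tag{10}
$$

Suppose, for a contradiction, that $\mathcal E(g)<c_*K^{-3}$. As $c_*<\tau/2$, we have $g\le0$ at some $z\in\mathcal X_{-1}$, and $g\ge0$ somewhere on $\mathcal X_1$.

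**Step 1: the size of the solution.** Let $\pi$ be the Taylor polynomial of $u$ at zero of degree less than $m$, and let $M=\sup_J|\pi|$. Lemma 2 and (3) give
$$
|u(x)-\pi(x)|\le\big(|x|/(300r)\big)^m.
$$
Chebyshev's growth bound gives $|\pi(x)|\le M(4|x|/r)^m$ outside $J$. Markov's inequality gives $|\pi'|\le2m^2M/r$ on $J$, so the mean of $|\pi|$ on $J$ is at least $M/(4m^2)$.

Since $u(z)\ge1$ and $|z|\le3r$, we get $M\ge0.99\cdot12^{-m}$. The mean of $|u|$ on $J$ is thus at least $M/(4m^2)-600^{-m}\ge100^{-m}$. By (9),
$$
\mathbb E[\mathbf 1_J\,\ell]\ge c'100^{-m}. \tag{11}
$$

In the other direction, $\hat{\mathbb E}[\mathbf 1_JL(1-\pi(X),Y)]\le2$. By (8) and (9),
$$
c'M/m^2\le2+C\Delta(1+m^2M).
$$
For small $c_*$, this gives $M\le C'm^2$. The Chebyshev and Markov bounds on $[-1,1]$, with Taylor's formula for the derivatives of $u-\pi$, now yield
$$
\|u\|_{C^l}\lesssim K,\qquad l\le\min(m,4). \tag{12}
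$$

**Step 2: small values of $m$.** Suppose that $m<m_0$ and $\lambda\le\lambda_1$. Comparing $g$ with the function $h$ of Lemma 2, for $R=\lambda^{-1/3}$, gives $\hat{\mathbb E}\ell\le C\lambda_1^{2/3}$. Since $\ell\ge-2$ on $\mathcal X_{-1}$, inequalities (8), (9), (11) and (12) imply
$$
c'100^{-m_0}\le\mathbb E[\mathbf 1_{\mathcal X_1}\ell]\le C\lambda_1^{2/3}+2\tau+C'(C/r)^{m_0}\Delta .
$$
This is false for small $\lambda_1$, $\tau$ and $c_*$.

Suppose instead that $\lambda>\lambda_1$. Since $g$ has a zero in $[-1,1]$, we have $|g|\le C\|g\|/\sigma$ there. Taking $f=g$ in (4) gives $\lambda\|g\|\le C/\sigma$. For large $\sigma_*$, it follows that $|g|<1$ on $[-1,1]$, so $\alpha=1$. Then
$$
2\lambda g(0)=\hat{\mathbb E}[Yk_\sigma(X,0)]\ge\hat{\mathbb E}Y-C/\sigma\ge1/2,
$$
whereas $2\lambda g(0)\le2\lambda\|g\|\le C/\sigma$. This is again a contradiction.

From now on, $m\ge m_0$. Minimality in (3) gives
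$$
\sqrt\lambda\le\sqrt\lambda\,N_{m-1}\lesssim K^{-1}. \tag{13}
$$

**Step 3: $\nu$ nearly annihilates smooth functions around two noisy intervals.** Let $j$ be the first index with $\mu_j\le K^{-0.29}$. For large $m_0$, we have $j_0<j\le C'\log m$ and
$$
K^{-0.32}\le\mu_{j+1}<\mu_j\le K^{-0.29}.
$$
Let $U=[(e_{j+2}+e_{j+1})/2,\ (e_j+e_{j-1})/2]$. It meets $G$ only in $E_j\cup E_{j+1}$. We claim that
$$
\Big|\int F\,d\nu\Big|\lesssim K^{-1}\|F\|_{C^2}\qquad\text{for all }F\in C^2\text{ supported in }U. \tag{14}
$$

Let $I$ be the set of indices $i\ge j_0$, other than $j$ and $j+1$, with $\mu_i\ge1/K$. Its elements are at most $C'\log m$. For $i\in I$, put $s_i=\lceil\log K/(2\cdot1.05^i)\rceil$, so that $\mu_i^{2s_i}\le1/K$. With $S$ from Lemma 2 at order $m-1$, define
$$
\Omega(x)=S(x)\,x^{2s_0}\prod_{i\in I}(x-e_i)^{2s_i},
$$
where $s_0$ is the largest integer for which the polynomial factor has degree at most $m-5$. This function is nonnegative on $[-1,1]$ and has three properties.

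(a) We have $|\int q\Omega\,d\nu|\lesssim K^{-1}\|q\|_{C^0}$ for all polynomials $q$ of degree at most four. Indeed, (4) bounds the integral by $2\sqrt\lambda\|q\Omega\|$, and Lemma 2 and (13) apply.

(b) The function $1/\Omega$ and its first two derivatives are $\lesssim1$ on $U$. Indeed, on $U$ we have $x\ge1/2$ and $|x-e_i|\ge1/(4i^2)$ for $i\in I$. Hence (7) gives $\Omega\gtrsim1$ there, while $\|\Omega\|_{C^2}\lesssim1$.

(c) Outside $E_j\cup E_{j+1}$, the negative part of $\Omega\nu$ has mass $\lesssim K^{-1}$. Indeed, it is carried by $\mathcal X_{-1}\cup G$. By (7), $2s_0\ge m-m/\log(1/r)-C'\log m$, so $\Omega\lesssim K^{-1}$ on $[-3r,3r]$. On $E_i$ with $i\in I$, we have $\Omega\le1/K$. The remaining $E_i$ lie in one interval, on which $\Omega\le1$ and the label $-1$ has $\hat\rho$-mass at most $\sum_{\mu_i<1/K}\mu_i^{3/2}+\Delta\lesssim K^{-1}$.

Let $q_*(x)=(x-e_j)^2(x-e_{j+1})^2$. On $E_j\cup E_{j+1}$, we have $q_*\le\mu_j^2$, and the negative part of $\nu$ has mass at most $2\mu_j^{3/2}+2\Delta$. Properties (a) and (c) therefore give
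$$
\int q_*\Omega\,d|\nu|\lesssim K^{-1}+\mu_j^{7/2}\lesssim K^{-1}. \tag{15}
$$

Given $F$, let $q$ be the cubic Hermite interpolant of $F/\Omega$ at $e_j$ and $e_{j+1}$. These points are at distance at least $1/(2j^2)$. By (b), on $[-1,1]$,
$$
|q|\lesssim\|F\|_{C^2},\qquad |F/\Omega-q|\lesssim\|F\|_{C^2}\,q_* ,
$$
where $F/\Omega$ is extended by zero outside $U$. Now (a) and (15) prove (14).

**Step 4: correct classification forces flatness.** The misclassified sets $\mathcal X_1\cap\{u>1\}$ and $\mathcal X_{-1}\cap\{u<1\}$ have $\rho_{\mathcal X}$-mass at most $2K^{-3}$. Applying (8) to $1$-Lipschitz ramp functions of $u$, and using (12), gives
$$
\hat\rho_{\mathcal X}(\mathcal X_1\cap\{u\ge2\})+\hat\rho_{\mathcal X}(\mathcal X_{-1}\cap\{u\le0\})\lesssim K^{-2}. \tag{16}
$$

Put $\delta=K^{-0.01}$. Fix $e\in\{e_j,e_{j+1}\}$, and let $E$ be the corresponding noisy interval. For large $m_0$, $E\subset[e-\delta/8,e+\delta/8]$, and the two intervals $[e-\delta,e+\delta]$ are disjoint and contained in $U$. Take a cutoff $0\le F\le1$, equal to one on $[e-\delta/8,e+\delta/8]$ and supported in $V=[e-\delta/4,e+\delta/4]$, with $\|F\|_{C^2}\le C\delta^{-2}$. By (14),
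$$
\Big|\int F\,d\nu\Big|\lesssim K^{-0.98}. \tag{17}
$$

The label $-1$ has $\hat\rho$-mass at least $c'\mu_{j+1}^{3/2}-\Delta\gtrsim K^{-0.48}$ on $E$, and it has $\alpha=1$ wherever $u<2$. By (16) and (17), the label $1$ must contribute $\gtrsim K^{-0.48}$ to $\int F\,d\nu$. It contributes only where $u\ge0$. Using (16) again,
$$
\hat\rho_{\mathcal X}(V\cap\{0\le u\le2\})\gtrsim K^{-0.48}.
$$
An interval of length $l$ has $\hat\rho_{\mathcal X}$-mass at most $l+2\Delta$. Thus $V$ contains three points $t_1,t_2,t_3$, at mutual distances $\gtrsim K^{-0.48}$, where $0\le u\le2$.

Moreover, $u$ has a zero in $V$. Otherwise $u>0$ on $V$, so every label $1$ there has $\alpha=1$. This gives $\int F\,d\nu\gtrsim\delta$, contrary to (17).

The quadratic interpolating $u$ at $t_1,t_2,t_3$ is $\lesssim K^{0.96}=K\delta^4$. The interpolation remainder formula and (12) give
$$
\Big|u(x)-\frac{u'''(e)}6\prod_{i=1}^3(x-t_i)\Big|\lesssim K\delta^4,\qquad|x-e|\le\delta .
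$$
Each of $[e-\delta,e-\delta/2]$ and $[e+\delta/2,e+\delta]$ contains a point with $u\le1$, since the misclassified set is too small to cover it. At these two points, the product has opposite signs and modulus at least $(\delta/4)^3$. Hence $|u'''(e)|\lesssim K\delta$, and $|u|\lesssim K\delta^4$ on $[e-\delta,e+\delta]$. Interpolating with the bound $|u^{(4)}|\lesssim K$ yields
$$
|u^{(l)}(x)|\lesssim K\delta^{4-l},\qquad|x-e|\le\delta,\quad 0\le l\le4. \tag{18}
$$

**Step 5: flatness contradicts optimality.** Let $t<t'$ be the zeros found near $e_{j+1}$ and $e_j$. Define
$$
\psi(x)=\frac{(x+2r)^2}{(x-t)(x-t')},\qquad\theta=\frac{r^2}2,\qquad f=(\psi-\theta)u .
$$
Then $\psi\ge2\theta$ on $\mathcal X_1\setminus[t,t']$, and $0\le\psi\le4\tau^2\le\theta$ on $\mathcal X_{-1}$.

Because $u(t)=u(t')=0$, we have $\psi u=1-Tg$, where
$$
T=\big(\mathrm{Id}+(t'+2r)D_{t'}\big)\big(\mathrm{Id}+(t+2r)D_t\big).
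$$
By Lemma 2, $\|T-\mathrm{Id}\|\le1/2$ for large $\sigma_*$, so $\langle g,(T-\theta)g\rangle\ge0$. Equation (4) gives
$$
\int f\,d\nu=(1-\theta)\nu(\mathbb R)-2\lambda\langle g,(T-\theta)g\rangle\le|\nu(\mathbb R)|.
$$
With $h$ from Lemma 2 and $R=K^{2/5}$, (4) and (13) show that $|\nu(\mathbb R)|\le R^{-2}+2\sqrt\lambda\|h\|\lesssim K^{-4/5}$. Therefore
$$
\int f\,d\nu\lesssim K^{-4/5}. \tag{19}
$$

We now bound the same integral from below. Let $0\le\chi\le1$ equal one within $\delta/2$ of $\{e_j,e_{j+1}\}$ and vanish beyond distance $\delta$, with $|\chi^{(l)}|\le C\delta^{-l}$ for $l\le2$. Split the integral into four parts.

*Near the two zeros.* By (18), the function
$$
\frac{u(x)}{x-t}=\int_0^1u'(t+s(x-t))\,ds
$$
has $l$-th derivative $\lesssim K\delta^{3-l}$ within $\delta$ of $e_{j+1}$, for $l\le2$. The same holds with $t'$ and $e_j$. Thus $\|\chi f\|_{C^2}\lesssim K\delta$, and (14) gives $|\int\chi f\,d\nu|\lesssim\delta$.

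*Between them.* On $[e_{j+1}+\delta/4,\ e_j-\delta/4]$, the measure $\nu$ is nonnegative and carried by $\{u\ge0\}$. Applying (14) to a cutoff shows that its mass on $[e_{j+1}+\delta/2,\ e_j-\delta/2]$ is $\lesssim K^{-1}\delta^{-2}$. On that interval $|\psi-\theta|\lesssim\delta^{-1}$. Separating $u\le2$ from $u>2$, and using (12) and (16),
$$
\Big|\int_{[t,t']}(1-\chi)f\,d\nu\Big|\lesssim\delta^{-1}\big(K^{-1}\delta^{-2}+K\cdot K^{-2}\big)\lesssim\delta .
$$

*On the negative class.* Here $\nu\le0$ and $\psi-\theta\le0$, so $f\,d\nu$ is nonnegative wherever $u\ge0$. By (12) and (16), the set $\{u<0\}$ contributes $\lesssim K^{-1}$ in absolute value.

*On the rest of the positive class.* The weight $\omega=(1-\chi)(\psi-\theta)\mathbf 1_{\mathcal X_1\setminus[t,t']}$ is nonnegative, and is at least $\theta$ on $J$. Its supremum and total variation are $\lesssim\delta^{-2}$. By (10), (9) and (11),
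$$
\int\omega u\,d\nu\ge\hat{\mathbb E}[\omega\ell]\ge\theta c'100^{-m}-\big|(\hat{\mathbb E}-\mathbb E)[\omega\ell]\big|.
$$
By (8) and (12), the last term is $\lesssim\Delta K\delta^{-2}\lesssim\delta$.

Adding the four parts and comparing with (19) gives $1\lesssim\delta=K^{-0.01}$. This is false for $m\ge m_0$, which completes the proof. ∎

### A.5 Proof of Theorem 2 and Corollary 1

For data on a line, the restriction of the SVM solution is the SVM solution for the restricted kernel. That kernel has the positive, nonincreasing spectral density
$$
w_1(t)=\int_{\mathbb R^{d-1}}w\big(\sqrt{t^2+|\zeta|^2}\big)\,d\zeta .
$$
Substituting $\zeta\to(1+1/t)\zeta$ in $w_1(t+1)$, and using monotonicity, gives
$$
w_1(t+1)\le(1+1/t)^{d-1}\,w_1(t)\,\sup_{s\ge t}\frac{w(s+1)}{w(s)} .
$$
Hence $\limsup w_1(t+1)/w_1(t)\le\varrho<1$, and $w_1$ satisfies (2). We may therefore take $d=1$.

Apply Proposition 1 with $2\beta\le1-\eta_0$. The function $\eta$ of Example 2 has the required properties. For $\lambda\ge\lambda_0$, either $m=1$, or minimality in (3) gives
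$$
(\sigma/C)^{m-1}\le N_{m-1}\le\lambda_0^{-1/2}.
$$
Enlarge $\sigma_*$ so that $(\sigma_*/C)^{2\epsilon}\ge r^{-3}$. Then $c_*r^{3m}\ge c_*r^3\lambda_0^\epsilon=:\Gamma(\lambda_0)$.

For the Gaussian kernel, $M_m^2\le C^mm!$, so $N_m\ge\sqrt{m!}$ for large $\sigma_*$. Thus $(m-1)!\le1/\lambda_0$ and $m\le C\log(1/\lambda_0)/\log\log(1/\lambda_0)$, which gives the second formula for $\Gamma$.

The population bound is the case $\hat\rho=\rho$. The empirical measure is almost surely admissible. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), applied to $X+3Y$, gives $\mathbb P(\Delta>s)\le2e^{-ns^2/2}$. On the event $\Delta\le\Gamma(\lambda_0)$, Proposition 1 applies to all $\sigma\ge\sigma_*$ and $\lambda\ge\lambda_0$ at once. Multiplying the inputs by $\sigma_0/\sigma_*$ proves Theorem 2.

In Corollary 1, the first statement implies the second by Theorem 1, and the second clearly implies the third. For an analytic kernel, Theorem 2 with $\epsilon=\min(s,1/2)/(2a)$ and $\lambda_0=n^{-a}$ contradicts the third. ∎

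### A.6 Proof of Theorem 3 and Corollary 2

We prove (5) for an analytic kernel. Constants may now depend on $\rho$ and $\sigma$. Lemma 1, with $m$ a small multiple of $\log(1/\lambda)^{1/b}$, gives
$$
\mathcal R_S(g_\lambda)-\mathcal R_S^*\le C\exp\big(-c\log(1/\lambda)^{1/b}\big)+C\sqrt\lambda. \tag{20}
$$

Suppose that $B=\sup_{\mathcal X_y}|g_\lambda-y|\ge1/2$ for some $y$. Put $f=(g_\lambda-y)/B$, and choose $x\in\mathcal X_y$ with $|f(x)|\ge1/2$. Since $w$ decays exponentially, $f$ extends holomorphically to a complex ball $\mathcal B_{\mathbb C}(x,\epsilon_0)$ of fixed radius $\epsilon_0\le1$, on which $|f|\le C\lambda^{-1/2}$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that, for a real polynomial $q$, a convex body $V$ and a measurable $E\subset V$,
$$
\sup_V|q|\le\big(4d\operatorname{vol}(V)/\operatorname{vol}(E)\big)^{\deg q}\sup_E|q| .
$$
Passing from a real ball to the complex ball costs a further factor $C^{\deg q}$. By thickness, there is thus $A\ge2$ such that, for $\epsilon\le1$ and $\deg q<l$,
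$$
\sup_{\mathcal B_{\mathbb C}(x,\epsilon)}|q|\le A^{l/2}\sup_{\mathcal X_y\cap\mathcal B(x,\epsilon)}|q| .
$$

Let $H(\epsilon)=\max\{1,\sup_{\mathcal B_{\mathbb C}(x,\epsilon)}|f|\}$. For $A\epsilon\le\epsilon_0$, take the least $l\ge1$ with $A^l\ge H(A\epsilon)$. By Cauchy's estimates, the Taylor polynomial of $f$ of degree less than $l$ is within $2$ of $f$ on $\mathcal B_{\mathbb C}(x,\epsilon)$. As $|f|\le1$ on $\mathcal X_y$,
$$
H(\epsilon)\le3A^{l/2}+2\le5\sqrt{A\,H(A\epsilon)} .
$$
So each division of the radius by $A$ replaces $H/(25A)$ by at most its square root. After $O(\log\log(1/\lambda))$ steps, $H\le25eA$ at a radius of at least $c\log(1/\lambda)^{-C}$. Cauchy's gradient estimate then gives $|f|\ge1/4$, and hence $|g_\lambda-y|\ge1/8$, on a real ball around $x$ of comparable radius.

On $\mathcal X_y$, the conditional excess hinge risk is at least $\frac12|\eta|(1-|\eta|)\,|g_\lambda-y|$. Under Assumptions 1 and 5, with $p$ the smaller of the two exponents, the proof of (6) applies with $|\eta|(1-|\eta|)$ in place of $|\eta|$. Therefore
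$$
\mathcal R_S(g_\lambda)-\mathcal R_S^*\ge c\log(1/\lambda)^{-C},
$$
which contradicts (20) for small $\lambda$. This proves (5), and Theorem 3 follows as in Appendix A.2.

Finally, flipping labels replaces $\eta$ by $(1-2\kappa)\eta$. This preserves the classes and Assumptions 1–3, and it enforces Assumption 5. Hence (5) holds for the flipped problem. With probability at least $1-2e^{-n\lambda^2/8}$, the SVM trained on the flipped labels has sign $y$ throughout $\mathcal X_y$, so its excess risk under the original distribution is zero. ∎
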